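# Golden SAGA: The Exact Step-Size Threshold via Mean-Field Decentralization

Claude

*Autonomous unpublished manuscript*

## Abstract

SAGA is a standard variance-reduced method for minimizing an average of $n$ convex $L$-smooth losses plus a convex regularizer. Its known guarantees stop at step size $1/(2L)$, and this limit has been thought to be tight. We show that it is not, and we determine the true limit for every $n$. SAGA converges in expectation on all such problems if and only if its step size is below $a_n/L$, where $a_n$ is the positive root of
$$(1-1/n)\,a^2+a=\frac{2n}{2n-1}.$$
The numbers $a_n$ decrease to the inverse golden ratio $(\sqrt5-1)/2$. Below the threshold we prove almost sure convergence, an $O(1/k)$ rate, and a linear rate under quadratic growth. Above it, a scalar quadratic diverges in mean square. The proof treats the stored gradients as agents coupled through their mean field, which reduces the problem to three scalar inequalities.

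## 1 Introduction

Many learning problems amount to minimizing a large sum of losses. SAGA [3] evaluates one gradient per iteration, stores the latest gradient of every loss, and converges with a constant step size. That step size is its only tuning parameter. For gradient descent, the admissible range is known exactly: it is $(0,2/L)$. This suggests a basic question.

> **For which step sizes does SAGA converge on every smooth convex finite sum?**

The original analysis allows $1/(3L)$ in general, and $1/(2(\mu n+L))$ for $\mu$-strongly convex losses [3]. Morin and Giselsson [9] prove convergence on all of $(0,1/(2L))$. They note that this is the largest range in the literature and that it "appears to be tight."

We answer the question using an idea that Yang, Emerson, Tavakoli and Kratsios [13] developed for federated prediction. Their agents have linear dynamics with multiplicative noise and interact through an average. When the noises share their first two moments, the large quadratic control problem collapses to one of fixed dimension. In the large-population limit, each agent then needs only its own state and a noise-free mean process.

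The entries of SAGA's table have this structure. The losses may be unrelated to one another, but every entry is driven by sampling noise with the same two moments.

**Contributions.** We prove that SAGA converges for every step size below $a_n/L$, with any convex regularizer and any initial table (Theorem 3). In particular, $0.618/L$ is admissible for every $n$. We show that convergence in expectation fails at and above $a_n/L$ (Theorem 4). For large $n$, exceeding the limiting threshold can increase the error polynomially with high probability (Theorem 5). The main step is an exact solution of a single-agent control problem (Theorem 1), which closes a system of mean-field inequalities (Theorem 2).

**Organization of the Paper.** Section 2 describes SAGA as a population of agents. Section 3 states the results, Section 4 evaluates the formulas, and Section 5 discusses what remains open. Appendices A–D contain the proofs.

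### 1.1 Related Work on Step Sizes and Decentralization

**Variance Reduction with Stored Gradients.** SAGA is the unbiased counterpart of SAG [12], and Zhu, Heath and Mitra [15] give a common analysis of the two. The recent analysis of SAGA by Lei, Wang and Yuan [6] also requires a step size below $1/(2L)$. To our knowledge, no larger constant was known to hold uniformly in $n$ and in the conditioning.

**Control-Theoretic Analysis of Optimization.** Our summed convexity inequalities are of Zames–Falb type [14], as used for optimization in [7]. Hu, Seiler and Rantzer [4] already use permutation symmetry to reduce the analysis of SAGA to small matrix inequalities. What we add is a noise-free copy of each table entry, together with the identity in Theorem 1. Our continuation in the step size adapts the homotopy argument of Megretski and Rantzer [8]. The passage from summability to a linear rate follows Datko [2].

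**Decentralized Strategies in Mean-Field Games.** Reductions of linear-quadratic games to finitely many repeated blocks appear in [5]. The version in [13] allows multiplicative noise with matching moments. We borrow this method, but none of the theorems of these papers. In our problem the reduction is exact at finite $n$.

### 1.2 Notation and Conventions

Throughout, $n\ge2$ and
$$p=1/n,\qquad q=1-p,\qquad \theta=1-p/2=(1+q)/2 .$$
We write $|\cdot|$ for the Euclidean norm and $x\cdot y$ for the Euclidean inner product. A bar denotes an average over $i\in[n]=\{1,\dots,n\}$. The indices $i_0,i_1,\dots$ are independent and uniform on $[n]$. We set $\mathcal F_k=\sigma(i_0,\dots,i_{k-1})$ and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$.

Let $\mathcal H$ be the Hilbert space of square-summable random sequences $(b_k)_{k\in\mathbb Z}$ in $\mathbb R^d$, with
$$\langle b,c\rangle=\sum_{k\in\mathbb Z}\mathbb E[b_k\cdot c_k],\qquad \|b\|^2=\langle b,b\rangle .$$
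A sequence is *adapted* if it vanishes for $k<0$ and $b_k$ is $\mathcal F_k$-measurable for $k\ge 0$. Define the shift $T$ and the moving average $K$ by
$$(Tb)_k=b_{k+1},\qquad K=\sum_{j\ge1}pq^{j-1}T^{-j}.$$
Then $T$ is unitary, $\|K\|\le1$, and $TK=KT=qK+pI$.

## 2 Preliminaries on SAGA

We minimize $F=f+r$ over $\mathbb R^d$, where $f=\frac1n\sum_i f_i$.

**Assumption 1 (Smooth Convex Losses).** Each $f_i$ is convex with an $L$-Lipschitz gradient. The regularizer $r$ is proper, closed and convex. The function $F$ has a minimizer $x^\star$.

**Algorithm 1 (SAGA [3]).** Choose a step size $\alpha>0$, a point $x_0$, and a table $t_0^1,\dots,t_0^n\in\mathbb R^d$. For $k=0,1,\dots$:

1. Set $s_{k+1}=x_k-\alpha\big(\nabla f_{i_k}(x_k)-t_k^{i_k}+\bar t_k\big)$.
2. Set $x_{k+1}=\operatorname{prox}_{\alpha r}(s_{k+1})$.
3. Set $t^{i_k}_{k+1}=\nabla f_{i_k}(x_k)$ and leave the other entries unchanged.

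### 2.1 The Finite Population Model

We first normalize. Replace $\alpha$ by $a=\alpha L$, each $t^i$ by $(t^i-\nabla f_i(x^\star))/L$, and $f_i$ and $r$ by
$$\frac{f_i(x^\star+x)-f_i(x^\star)-\nabla f_i(x^\star)\cdot x}{L},\qquad \frac{r(x^\star+x)-r(x^\star)+\nabla f(x^\star)\cdot x}{L}.$$
The new iterates are $x_k-x^\star$. We may therefore assume that $L=1$, and that $f_i$ and $r$ are nonnegative and vanish at $0$.

A *run* is the normalized algorithm started from a deterministic state $(s_0,t_0)$, with $x_0=\operatorname{prox}_{ar}(s_0)$. Conditionally on $i_0$, Algorithm 1 is a run from its first step onward. For a run, define
$$u^i_k=\nabla f_i(x_k),\qquad \xi_k=\frac{s_k-x_k}{a}\in\partial r(x_k),\qquad \Psi_k=|s_k|^2+\sum_i|t_k^i|^2,$$
$$m_k=(\bar u_k+\xi_k)\cdot x_k,\qquad M=\sum_{k\ge0}\mathbb E\,m_k .$$
Convexity gives $m_k\ge F(x_k)\ge0$, so our aim is to bound $M$. The classical argument gives the following.

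**Proposition 1 (The Classical Range).** If $a<1/2$, every run satisfies $M\le\Psi_0/(2a(1-2a))$.

*Proof.* See Appendix A. ∎

We regard table entry $i$ as an agent with control $u^i$ and state $y^i$, where
$$y^i_0=0,\qquad y^i_{k+1}=y^i_k+\mathbf 1\{i_k=i\}\,(u^i_k-y^i_k).\tag{1}$$
Thus $y^i_k=t^i_k$ once $i$ has been sampled. The mean field is $\bar y$. Replacing the indicator in (1) by its mean gives the agent's noise-free copy, $Ku^i$. Sequences attached to a run are extended by zero to negative times unless stated otherwise.

## 3 Main Results

### 3.1 Phase 1: Convergence Below the Threshold

Define the margin
$$\delta(a)=1-\theta a(1+qa).$$
It decreases on $(0,\infty)$, and its positive root is
$$a_n=\frac{n}{2(n-1)}\left(\sqrt{\frac{10n-9}{2n-1}}-1\right).\tag{2}$$
Since $\theta$ and $q$ increase to $1$ with $n$, we have $1>a_2>a_3>\cdots$ and $a_n\to(\sqrt5-1)/2$.

#### 3.1.1 Main Guarantees: From One Agent to the Whole Population

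The proof of Proposition 1 allows each fresh gradient to be the exact negative of the stored one. To improve on it, we must limit how strongly an agent's control can oppose its own state. We let the control depend on the entire history of all agents. The next theorem shows that this centralized information is of no use.

**Theorem 1 (The Worst Case Is a Decentralized Feedback).** Fix $i$. Let $u\in\mathcal H$ be any adapted sequence, and let $y$ solve (1) with control $u$. For every real $a$,
$$(1+aq)\|u-Ku\|^2+a^2\|u\|^2-\frac{a}{2\theta}\|u-y\|^2=\|u-Ku+ay\|^2 .$$

*Proof.* See Appendix B. ∎

The left side is therefore nonnegative, and it measures exactly the deviation from the feedback $u=Ku-ay$. This feedback uses only the agent's state and its noise-free copy.

Next we describe the whole population by $M$ and two further numbers:
$$S=\frac1n\sum_i\|u^i-y^i\|^2,\qquad J=\frac1n\sum_i\|u^i-Ku^i\|^2 .$$

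**Theorem 2 (Mean-Field Reduction to Three Inequalities).** Let $0<a\le1$. Consider a run with $\sum_k\mathbb E\Psi_k<\infty$, and put $\omega=\sqrt{\Psi_0}$. Then
$$2M+p\theta J\le\theta a\Big(\sqrt S+\frac{\omega}{a\sqrt q}\Big)^2,\tag{I}$$
$$\tfrac12S+q\theta J\le 2M+\omega\sqrt{2M/a},\tag{II}$$
$$\tfrac a2S\le(1+aq)\theta J+\theta a^2M.\tag{III}$$

*Proof.* See Appendix B. ∎

Eliminating $M$ and $J$ leaves $S$ with a coefficient proportional to $\delta(a)$. A continuation argument then removes the summability hypothesis and gives our main guarantee, which we state in the original coordinates.

**Theorem 3 (Convergence up to the Threshold).** Suppose that Assumption 1 holds and $0<a=\alpha L<a_n$. Put
$$\Gamma=\frac{2^{11}}{a\,\delta(a)^2},\qquad \Delta_0=|x_0-x^\star|^2+\frac1{L^2}\sum_i|t^i_0-\nabla f_i(x^\star)|^2 .$$
Algorithm 1 has the following properties.

(i) $\sum_{k\ge1}\mathbb E[F(x_k)-F(x^\star)]\le4L\Gamma\Delta_0$. Hence the average of $x_1,\dots,x_k$ has expected suboptimality at most $4L\Gamma\Delta_0/k$.

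(ii) Almost surely, $x_k$ converges to a minimizer of $F$.

(iii) Suppose that $F(x)-F(x^\star)\ge\frac\mu2|x-x^\star|^2$ for some $\mu>0$ and all $x$. With $\tau=5\Gamma(n+L/\mu)$,
$$\mathbb E|x_{k+1}-x^\star|^2\le4\tau(1-1/\tau)^k\Delta_0\qquad(k\ge0).$$

*Proof.* See Appendix C. ∎

Since $\delta(a)\ge1-a-a^2$, every fixed $a<(\sqrt5-1)/2$ gives a bound on $\Gamma$ that is independent of $n$. The usual time scale $n+L/\mu$ is therefore preserved.

### 3.2 Phase 2: Failure at and Above the Threshold

A single active agent shows that the threshold cannot be raised.

**Theorem 4 (Sharpness for Every $n$).** Let $d=1$, $r=0$, $f_1(x)=Lx^2/2$, and $f_i=0$ for $i\ge2$. Start from $x_0=1$ and $t^i_0=\nabla f_i(x_0)$. If $\alpha L=a_n$, then $\mathbb E x_k^2$ does not tend to zero. If $\alpha L>a_n$, then $\mathbb E[x_k^2+x_{k+1}^2]$ grows exponentially.

*Proof.* See Appendix D. ∎

Theorems 3 and 4 answer the question of Section 1: **$\mathbb E F(x_k)\to\min F$ on every problem satisfying Assumption 1 if and only if $\alpha<a_n/L$.**

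Growth in expectation could in principle come from rare events alone. When many agents are active, it is also typical.

**Theorem 5 (Growth with High Probability).** Fix $a=\alpha L>(\sqrt5-1)/2$. Let $d=n$, $r=0$, and $f_i(x)=Lx(i)^2/2$, where $x(i)$ is the $i$th coordinate. Start from $x_0=(1,\dots,1)$ and $t^i_0=\nabla f_i(x_0)$. There is $\gamma>0$, depending only on $a$, such that
$$\mathbb P\Big(\max_{k\le n\log n}F(x_k)>n^{\gamma}F(x_0)\Big)\to1\qquad(n\to\infty).$$

*Proof.* See Appendix D. ∎

## 4 Numerical Validation

This section evaluates closed-form expressions. It reports no simulations, and the proofs do not depend on it. Formula (2) gives:

| $n$ | 2 | 3 | 5 | 10 | 100 | $\infty$ |
|---|---|---|---|---|---|---|
| $a_n$ | 0.9149 | 0.7870 | 0.7090 | 0.6603 | 0.6220 | 0.6180 |

At $n=1$, the equation $\delta(a)=0$ gives $a=2$, the threshold of gradient descent.

As a consistency check, take the example of Theorem 4 at $a=a_n$. Its second-moment recursion has a stationary solution. For that solution, the per-iteration values of $(M,S,J)$ are proportional to
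$$\Big(1,\ \frac{2-ap}{aq},\ a^2\Big).$$
With $\omega=0$, these values make (I)–(III) equalities. For $n=2$, the common values of the two sides are $2.3139$, $2.0000$ and $1.5426$, respectively.

## 5 Conclusions, Limitations, and Future Work

The exact step-size threshold for convergence of SAGA in expectation is $a_n/L$. It is the same for scalar quadratics as for general composite convex problems.

We have not optimized the constant $2^{11}$ or the power of $\delta$ in Theorem 3, and a step size near the threshold need not be the fastest one. We also do not determine the threshold for almost sure convergence alone. It is at least $a_n/L$ and may be larger, since Theorem 5 concerns a finite horizon. Finally, our reduction uses one uniform sample per iteration. Minibatches and unequal sampling probabilities are natural next cases.

## A Proof of the Preliminary Results

All appendices use the normalization of Section 2.1. For a convex function with a 1-Lipschitz gradient, [10, Theorem 2.1.5] gives
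$$f_i(x')\ge f_i(x)+\nabla f_i(x)\cdot(x'-x)+\tfrac12|\nabla f_i(x')-\nabla f_i(x)|^2 .\tag{3}$$
Put $U_k=\frac1n\sum_i|u_k^i|^2$ and $Y_k=\frac1n\sum_i|t^i_k|^2$. Apply (3) to $x_k$ and $0$ in both orders, and use $\xi_k\cdot x_k\ge r(x_k)\ge0$. This gives
$$U_k\le\bar u_k\cdot x_k\le m_k.\tag{4}$$
The gradient estimate is unbiased and has second moment at most $2U_k+2Y_k$. Hence
$$\mathbb E_k|s_{k+1}|^2\le|x_k|^2-2a\,\bar u_k\cdot x_k+2a^2(U_k+Y_k).\tag{5}$$
The table update and the relation $s_k=x_k+a\xi_k$ give
$$\mathbb E_kY_{k+1}=qY_k+pU_k,\qquad |x_k|^2\le|s_k|^2-2a\,\xi_k\cdot x_k.\tag{6}$$

*Proof of Proposition 1.* Let $\Phi_k=|s_k|^2+2a^2nY_k$. By (4)–(6),
$$\mathbb E_k\Phi_{k+1}\le\Phi_k-2am_k+4a^2U_k\le\Phi_k-2a(1-2a)m_k .$$
Sum over $k$ and use $\Phi_0\le\Psi_0$. ∎

**Lemma 1.** Let $a\le1$, and suppose $F(x)\ge|x|^2/(2\kappa)$ for all $x$. If every run satisfies $M\le G\Psi_0$ with $G\ge1$, then every run satisfies
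$$\mathbb E\Psi_k\le\tau(1-1/\tau)^k\Psi_0,\qquad\tau=5G(n+\kappa).$$

*Proof.* By (4) and (6), $\sum_k\mathbb EY_k\le nY_0+M$. The growth condition gives $\sum_k\mathbb E|x_k|^2\le2\kappa M$. Together with (5), these yield
$$\sum_k\mathbb E\Psi_k\le(n+2)\Psi_0+(2\kappa+n+4)M\le\tau\Psi_0 .$$
Let $\mathcal V$ be the left side, viewed as a function of the initial state, and let $\mathcal V_k$ be its value at $(s_k,t_k)$. Then $\Psi_k\le\mathcal V_k\le\tau\Psi_k$. The Markov property gives
$$\mathbb E_k\mathcal V_{k+1}=\mathcal V_k-\Psi_k\le(1-1/\tau)\mathcal V_k .$$
Iterating proves the claim. ∎

## B Proof of the Mean-Field Reduction

Call $\eta\in\mathcal H$ an *innovation* if $K\eta$ is adapted and $\eta$ is orthogonal to every adapted sequence in $\mathcal H$.

**Lemma 2.** For $b,c\in\mathcal H$,
$$\langle b,b-Kb\rangle=\theta\|b-Kb\|^2,\qquad\|b\|^2=\|Kb\|^2+q\|b-Kb\|^2,\tag{7}$$
$$2\theta\langle b-Kb,TKc\rangle=\langle b,TKc\rangle-\langle Kb,c\rangle.\tag{8}$$
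If $\eta$ is an innovation and $b$ is adapted, then
$$2\theta\|K\eta\|^2=p\|\eta\|^2,\qquad\langle K\eta,b\rangle=2\theta\langle K\eta,b-Kb\rangle.\tag{9}$$

*Proof.* Expand $\langle Kb,Kc\rangle=\langle TKb,TKc\rangle$ using $TK=qK+pI$. Since $1-q^2=2p\theta$, we get
$$2\theta\langle Kb,Kc\rangle=q\langle Kb,c\rangle+q\langle b,Kc\rangle+p\langle b,c\rangle.\tag{10}$$
Taking $c=b$ and using $2\theta-q=1$ gives the first identity in (7). The second follows from
$$\|b\|^2-\|Kb\|^2=2\langle b,b-Kb\rangle-\|b-Kb\|^2 .$$
Next, (10) gives
$$2\theta\langle Kb,TKc\rangle=q\big(q\langle Kb,c\rangle+\langle b,TKc\rangle\big)+(1-q^2)\langle Kb,c\rangle=\langle Kb,c\rangle+q\langle b,TKc\rangle .$$
Subtracting this from $2\theta\langle b,TKc\rangle$ proves (8). For (9), apply (10) to $(\eta,\eta)$ and to $(\eta,b)$, noting that $\eta$ is orthogonal to $K\eta$, $b$ and $Kb$. ∎

*Proof of Theorem 1.* We have $\mathbb E|y_{k+1}|^2=q\,\mathbb E|y_k|^2+p\,\mathbb E|u_k|^2$ and $y_0=0$. Thus $y\in\mathcal H$ and $\|y\|=\|u\|$.

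For $k\ge0$, put
$$\nu_k=\big(p^{-1}\mathbf 1\{i_k=i\}-1\big)(u_k-y_k),$$
and put $\nu_k=0$ for $k<0$. The first factor has mean zero and variance $q/p$, and is independent of $\mathcal F_k$. Hence $\nu$ is an innovation. Equation (1) reads $y=Ku+K\nu$, and (9) gives
$$\|K\nu\|^2=\frac q{2\theta}\|u-y\|^2 .$$

Write $b=u-Ku$, so that $u-y=b-K\nu$. Taking squared norms gives
$$2\langle b,K\nu\rangle=\|b\|^2-\frac1{2\theta}\|u-y\|^2 .$$
By (7), $2\langle b,Ku\rangle=2(\theta-1)\|b\|^2=-p\|b\|^2$. Adding these two identities,
$$2\langle b,y\rangle=q\|b\|^2-\frac1{2\theta}\|u-y\|^2 .$$
Now expand $\|b+ay\|^2$ and use $\|y\|=\|u\|$. ∎

For the rest of this appendix, fix a run as in Theorem 2. Each of $|x_k|$, $a|\xi_k|$ and $|u^i_k|$ is at most $|s_k|$, so $x,\xi,u^i,y^i\in\mathcal H$. Put
$$w=x-Kx,\qquad\zeta=TK\xi,$$
and note that $M=\langle\bar u,x\rangle+\langle\xi,x\rangle$.

**Lemma 3.** The following inequalities hold.

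(a) $\langle\bar u-\bar y,x\rangle\ge S/2$.

(b) $\langle\bar u,w\rangle\ge\theta J$.

(c) $\langle\xi,Kx\rangle\le\langle\xi,x\rangle$ and $\langle\zeta,x\rangle\le\langle\xi,x\rangle$.

*Proof.* (a) Fix $i$. Let $\phi_k$ be the point at which $i$ was last sampled before time $k$, or $0$ if there is none. Then $y^i_k=\nabla f_i(\phi_k)$. Put $\psi(x)=\nabla f_i(x)\cdot x-f_i(x)$, which lies in $[0,|x|^2]$. By (3),
$$\tfrac12|u^i_k-y^i_k|^2\le f_i(x_k)-f_i(\phi_k)-y^i_k\cdot(x_k-\phi_k)=(u^i_k-y^i_k)\cdot x_k+\psi(\phi_k)-\psi(x_k).$$
We have $\psi(\phi_0)=0$ and $\mathbb E\psi(\phi_{k+1})=q\,\mathbb E\psi(\phi_k)+p\,\mathbb E\psi(x_k)$. The last two terms therefore have the same finite expected sum over $k$. Summing over $k$ and averaging over $i$ proves (a).

(b) Apply (3) with $x=x_k$ and $x'=x_{k-j}$, take expectations, and sum over $k\in\mathbb Z$. The function values are summable and cancel. This leaves
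$$\langle u^i,x-T^{-j}x\rangle\ge\tfrac12\|u^i-T^{-j}u^i\|^2=\langle u^i,u^i-T^{-j}u^i\rangle .$$
Average over $j\ge1$ with weights $pq^{j-1}$, apply (7), and average over $i$.

(c) Sum the subgradient inequality $r(x_{k+j})\ge r(x_k)+\xi_k\cdot(x_{k+j}-x_k)$ in the same way. The function values are summable because $0\le r(x_k)\le\xi_k\cdot x_k$. We obtain $\langle\xi,T^jx\rangle\le\langle\xi,x\rangle$ for every $j\in\mathbb Z$. Both claims are convex combinations of these inequalities. ∎

*Proof of Theorem 2.* For (III), apply Theorem 1 to each $u^i$, average over $i$, and use (4). We prove (I) and (II) in four steps.

**Step 1: the mean-field equation.** For $k\ge0$, put
$$v_k=u_k^{i_k}-y_k^{i_k}+\bar y_k,\qquad o^i_k=t^i_k-y^i_k,\qquad\eta_k=a\big(o_k^{i_k}-\bar o_k\big).$$
Set $\eta_{-1}=s_0$, and $\eta_k=0$ for $k<-1$. The run then satisfies, on all of $\mathbb Z$,
$$T(x+a\xi)=x-av+\eta.\tag{11}$$

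The vector $o^i_k$ equals $t^i_0$ until $i$ is sampled, and is zero afterwards. Thus $\mathbb E_k\eta_k=0$ and $\mathbb E|\eta_k|^2\le a^2q^kY_0$ for $k\ge0$. Adapted sequences vanish at time $-1$, so $\eta$ is an innovation. Moreover,
$$\|\eta\|^2\le|s_0|^2+a^2nY_0\le\omega^2 .$$

We also have $\mathbb E_kv_k=\bar u_k$ and $\bar y_{k+1}=q\bar y_k+pv_k$. Consequently,
$$\bar y=Kv,\qquad\|v-Kv\|^2=S,\qquad\langle v,b\rangle=\langle\bar u,b\rangle\ \text{ for adapted }b .$$
Apply $K$ to (11). Since $K(Tx-x)=pw$, we obtain
$$pw+a\zeta=-a\bar y+K\eta.\tag{12}$$

**Step 2: the size of $w$.** Take the inner product of (11) with the adapted sequence $TKx=x-qw$. This gives
$$\langle x,x-w\rangle+a\langle\xi,Kx\rangle=\langle x,x-qw\rangle-a\langle\bar u,x-qw\rangle .$$
By (7), it follows that
$$p\theta\|w\|^2=p\langle x,w\rangle=aA,\qquad A:=\langle\bar u,x\rangle-q\langle\bar u,w\rangle+\langle\xi,Kx\rangle.\tag{13}$$
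Lemma 3 gives $A\le M-q\theta J$.

**Step 3: proof of (II).** By Lemma 3(a), (12) and (13),
$$\tfrac12S\le\langle\bar u,x\rangle+\langle\zeta,x\rangle+A-\tfrac1a\langle K\eta,x\rangle\le2M-q\theta J-\tfrac1a\langle K\eta,x\rangle .$$
By (9) and (13),
$$|\langle K\eta,x\rangle|\le2\theta\|K\eta\|\,\|w\|=\|\eta\|\sqrt{2p\theta}\,\|w\|\le\omega\sqrt{2aM}.$$
This proves (II).

**Step 4: proof of (I).** Put $h=av-\eta$. Taking squared norms in (11) and using (7) gives
$$2aM+a^2\|\xi\|^2=\|h\|^2=\|Kh\|^2+q\|h-Kh\|^2.\tag{14}$$
By (7), $q\|\eta-K\eta\|^2\le\|\eta\|^2$. Hence $\|h-Kh\|\le a\sqrt S+\omega/\sqrt q$.

By (12), $Kh=-(pw+a\zeta)$. Using $\|\zeta\|\le\|\xi\|$, then (8) and (13), and finally Lemma 3, we get
$$
\begin{aligned}
\|Kh\|^2-a^2\|\xi\|^2&\le p^2\|w\|^2+2ap\langle w,\zeta\rangle\\
&=\frac{ap}\theta\Big(\langle\bar u,x\rangle-q\langle\bar u,w\rangle+\langle\zeta,x\rangle\Big)\le\frac{ap}\theta(M-q\theta J).
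\end{aligned}
$$
Insert both bounds into (14) and multiply by $\theta/(aq)$. Since $2\theta-p=2q$, the result is (I). ∎

## C Proof of Convergence Below the Threshold

**Lemma 4.** Let $1/3\le a<a_n$. Every run with $\sum_k\mathbb E\Psi_k<\infty$ satisfies $M\le2^{11}\Psi_0/\delta(a)^2$.

*Proof.* Write $\delta=\delta(a)\in(0,1)$ and $R=\sqrt S+5\omega$. Then $R^2\le S+10\omega R$. Since $1/(a\sqrt q)\le3\sqrt2<5$, inequality (I) gives
$$2M+p\theta J\le\theta aR^2\le\theta aS+10\omega R.\tag{15}$$
In particular, $\sqrt{2M/a}\le R$. Adding (15) to (II) gives
$$\theta J\le(\theta a-\tfrac12)S+11\omega R.\tag{16}$$

Let $c=1+aq-p\theta a^2/2$, which lies in $(0,2]$. In (III), first bound $M$ by (15), and then bound $J$ by (16):
$$\tfrac a2S\le c\,\theta J+\tfrac12\theta^2a^3S+5\omega R\le\Big(c(\theta a-\tfrac12)+\tfrac12\theta^2a^3\Big)S+27\omega R .$$
The threshold appears in the factorization
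$$a-c(2\theta a-1)-\theta^2a^3=1-\theta(\theta+q)a^2-q\theta^2a^3=(1+\theta a)\,\delta .$$
It follows that $\delta S\le54\omega R$, and so $\delta R^2\le64\omega R$. Thus $R\le64\omega/\delta$. Finally, (15) gives $M\le R^2/2$. ∎

**Lemma 5.** Let $0<a<a_n$. Every run satisfies $M\le\Gamma\Psi_0$.

*Proof.* For $a\le1/3$, this follows from Proposition 1. Fix $\hat a\in(1/3,a_n)$ and let $\mathcal I=[1/3,\hat a]$. We prove the bound at $\hat a$.

**Step 1: continuation under quadratic growth.** Suppose that $F(x)\ge|x|^2/(2\kappa)$ for some $\kappa>0$. Call a step size *stable* if $\sum_k\mathbb E\Psi_k<\infty$ for every run with that step size. Proposition 1 and Lemma 1 show that $1/3$ is stable.

Write $z=(s,t^1,\dots,t^n)$, so that $\Psi=|z|^2$. By Lemma 4, Lemma 1 applies to every stable $a\in\mathcal I$ with the same constant $G=2^{11}/\delta(\hat a)^2$. There is therefore one integer $N$ such that
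$$\big(\mathbb E|z_N|^2\big)^{1/2}\le|z_0|/4\tag{17}$$
for all stable $a\in\mathcal I$ and all $z_0$.

We now compare two step sizes $a,a'\in\mathcal I$. If $x=\operatorname{prox}_{ar}(s)$ and $\xi=(s-x)/a$, then $x=\operatorname{prox}_{a'r}(s+(a'-a)\xi)$. Proximal maps are nonexpansive and $|\xi|\le3|s|$, so
$$|\operatorname{prox}_{ar}(s)-\operatorname{prox}_{a'r}(s)|\le3|a-a'|\,|s| .$$
Let $P_{a,i}$ be the one-step map on $z$ when index $i$ is drawn. It fixes $0$. The gradients are Lipschitz, so there is $\Lambda\ge1$ such that
$$|P_{a,i}(z)-P_{a',i}(z')|\le\Lambda|z-z'|+\Lambda|a-a'|\,|z|$$
for all $a,a'\in\mathcal I$ and all $i,z,z'$. Two runs with the same initial state and the same indices therefore satisfy
$$|z_N-z'_N|\le N\Lambda^N|a-a'|\,|z_0| .$$

Suppose that $a$ is stable and $|a-a'|\le1/(4N\Lambda^N)$. By (17), $(\mathbb E|z'_N|^2)^{1/2}\le|z_0|/2$ for every $z_0$. The Markov property gives geometric decay along multiples of $N$. The bound $|z'_{k+1}|\le\Lambda|z'_k|$ covers the remaining times, so $a'$ is stable.

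The permitted increment does not depend on $a$. Finitely many increments lead from $1/3$ to $\hat a$. Hence $\hat a$ is stable, and Lemma 4 gives the bound.

**Step 2: removing the growth condition.** Replace $r$ by $r_\varepsilon=r+\frac\varepsilon2|\cdot|^2$. Step 1 gives $M\le\Gamma\Psi_0$ for the new problem, and $\Gamma$ does not depend on $\varepsilon$.

If $x=\operatorname{prox}_{ar_\varepsilon}(s)$, then $x=\operatorname{prox}_{ar}(s-a\varepsilon x)$. The two proximal maps thus differ at $s$ by at most $a\varepsilon|s|$. For each fixed $k$ there are finitely many index histories, and along each one $m_k$ converges to its original value as $\varepsilon\to0$. Every partial sum of the original series is therefore at most $\Gamma\Psi_0$. ∎

*Proof of Theorem 3.* Inequality (5) and the first identity in (6) hold at the first step of Algorithm 1 for any $x_0$. Since $U_0\le|x_0|^2$ and $a\le1$,
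$$\mathbb E\Psi_1\le|x_0|^2+3U_0+(n+1)Y_0\le4\Delta_0 .$$
Condition on $i_0$ and apply Lemma 5 to the run starting at time $1$. Since $m_k\ge F(x_k)$, undoing the normalization proves (i). The statement about averages follows from Jensen's inequality. Lemma 1 with $\kappa=L/\mu$, together with $|x_k|^2\le\Psi_k$, proves (iii).

For (ii), we use the standard quasi-Fejér argument [1]. By (5) and (6),
$$\mathbb E_k|x_{k+1}|^2\le|x_k|^2+2(U_k+Y_k),$$
and $\sum_k\mathbb E[U_k+Y_k]<\infty$ by (4), (6) and Lemma 5. A nonnegative adapted process converges almost surely if its conditional increments are bounded above by an almost surely summable nonnegative adapted sequence [11]. In the original coordinates, $|x_k-x^\star|$ therefore converges almost surely for each minimizer $x^\star$.

Almost surely this holds simultaneously on a countable dense set of minimizers, and hence for all minimizers. By (i), $F(x_k)\to\min F$ almost surely. The sequence is bounded, so it has a cluster point, which is a minimizer by lower semicontinuity. The distance to this point converges and has a subsequence tending to zero. Hence the whole sequence converges to it. ∎

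## D Proof of Sharpness

*Proof of Theorem 4.* Only the first table entry is nonzero. Call it $t$ and put $e=x-t$. One step gives
$$(e^+,t^+)=\begin{cases}\big(-a(e+pt),\ e+t\big)&\text{with probability }p,\\ \big(e-apt,\ t\big)&\text{with probability }q.\end{cases}\tag{18}$$
Direct expansion gives
$$
\begin{aligned}
\mathbb E_k(e^+)^2-e^2&=p\big[(a^2-1)e^2+2a(ap-q)et+a^2pt^2\big],\\
\mathbb E_k\,e^+t^+-et&=-p\big[ae^2+(1+a+ap)et+at^2\big],\\
\mathbb E_k(t^+)^2-t^2&=p\big[e^2+2et\big].
\end{aligned}
$$
Let $\beta=\theta a-pqa^2/2$ and $V=e^2+ap\,et+\beta t^2$. Combining the three identities,
$$\mathbb E_kV_{k+1}=V_k-p\,\delta(a)\,e_k^2,\qquad V_0=\beta.\tag{19}$$

If $a>2n$, then $|\mathbb Ex_k|=|1-ap|^k$ already grows exponentially. We may therefore assume $a\le2n$, so that $\beta\ge a(\theta-q)>0$.

We have $\mathbb E_kx_{k+1}^2=(1-ap)^2x_k^2+a^2pq\,e_k^2$. Thus $x_k^2+\mathbb E_kx_{k+1}^2$ is a positive definite quadratic form in $(e_k,t_k)$. It dominates a positive multiple of any given quadratic form in these variables.

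If $a=a_n$, then (19) gives $\mathbb EV_k=\beta$ for all $k$. Hence $\mathbb E[x_k^2+x_{k+1}^2]$ is bounded away from zero.

If $a>a_n$, then $\delta(a)<0$. Put $W=V-\varepsilon et$, so that
$$\mathbb E_kW_{k+1}-W_k=p\big[(|\delta(a)|+\varepsilon a)e_k^2+\varepsilon(1+a+ap)e_kt_k+\varepsilon at_k^2\big].$$
For small $\varepsilon>0$, the form in brackets is positive definite. It is then at least $cW_k$ for some $c>0$, and
$$\mathbb E_kW_{k+1}\ge(1+cp)W_k.\tag{20}$$
Since $W_0=\beta>0$, exponential growth follows. ∎

*Proof of Theorem 5.* All constants below depend only on $a$. For large $n$, we have $-\delta(a)\ge(a^2+a-1)/2>0$ and $\beta\ge a/2$. Thus $\varepsilon$ and $c$ in (20) can be chosen independently of $n$, and the coefficients of $W$ stay bounded.

Table entry $i$ is supported on coordinate $i$. Let $t_k(i)$ be its value there, and put $b^i_k=(x_k(i)-t_k(i),\,t_k(i))$. Each $b^i$ follows (18), with the first branch taken when $i_k=i$. That branch multiplies $|b^i|$ by at most a constant, and the other multiplies it by at most $1+ap$. Since $|b^i_0|=1$, there is $C_1\ge1$ with
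$$\mathbb E|b^i_k|^4\le\exp(C_1pk).$$

Let $Z_k=\sum_iW(b^i_k)$ and $D_k=Z_{k+1}-\mathbb E_kZ_{k+1}$. If every coordinate took the second branch of (18), the value of $Z_{k+1}$ would be $\mathcal F_k$-measurable. The actual value differs from it only in coordinate $i_k$. Therefore
$$\mathbb ED_k^2\le C\,\mathbb E|b_k^{i_k}|^4\le C\exp(C_1pk).$$

Take $N=\lfloor n\log n/(2C_1)\rfloor$. By (20),
$$(1+cp)^{-N}Z_N\ge\beta n+\sum_{k<N}(1+cp)^{-k-1}D_k .$$
The sum has mean zero and variance at most $CN\sqrt n=o(n^2)$. By Chebyshev's inequality, $Z_N\ge(1+cp)^N\beta n/2$ with probability tending to one. Hence, for some $\gamma>0$,
$$\mathbb P\big(Z_N\ge n^{1+2\gamma}\big)\to1.\tag{21}$$

It remains to pass from $Z_N$ to the iterates. Let $B$ be the event that $|x_k|^2\le n^{1+\gamma}$ for all $k\le N$. Every table value is either an initial value or a sampled coordinate. Thus
$$|Z_N|\le C\Big(|x_N|^2+n+\sum_{k<N}x_k(i_k)^2\Big).$$
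We have $\mathbb E_k\,x_k(i_k)^2=p|x_k|^2$ and $\mathbf 1_B\le\mathbf 1\{|x_k|^2\le n^{1+\gamma}\}$. It follows that
$$\mathbb E\big[|Z_N|\mathbf 1_B\big]=O(n^{1+\gamma}\log n).$$
Markov's inequality and (21) now give $\mathbb P(B)\to0$. Since $F(x_k)/F(x_0)=|x_k|^2/n$, the theorem follows. ∎
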